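# Learning Latent Polytopes at the Optimal Noise Level: Polynomial-Time Recovery and Tight Oracle Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the latent $k$-polytope problem, a common abstraction of topic models, mixed membership networks and clustering. The task is to recover the vertices of a polytope from latent points in it that have been perturbed by noise of bounded spectral norm. Known polynomial-time algorithms lose a polynomial factor in $k$ in the noise they tolerate. They also need either linearly independent vertices or a separation comparable to the diameter. We remove all of these restrictions. Suppose that each vertex is at distance at least $\gamma$ from the hull of the others, and that the noise level $\rho$ is at most $\gamma/800$. Our algorithm finds $k$ in polynomial time, recovers the polytope within $O(\rho)$, and recovers each vertex within $O(\rho\Delta/\gamma)$, where $\Delta$ is the diameter. The threshold and both errors are optimal up to absolute constants. We also determine, up to constants in the exponent, the adaptive query complexity of learning a polytope from an approximate optimization oracle. This bound shows that black-box use of such an oracle cannot give our guarantee.

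## 1 Introduction

Many latent variable models share one geometry. There are $k$ unknown vectors $h_1,\dots,h_k\in\mathbb R^d$, such as topics, communities or cluster centers. Each of $m$ latent points lies in their convex hull $K$, and we observe perturbed versions of these points. In matrix form the data are $X=P+Z$, where the rows of $P$ lie in $K$. A single row of $Z$ may be much longer than the diameter of $K$, as happens when documents are short or graphs are sparse.

Bhattacharyya and Kannan (2020) isolated two deterministic conditions under which $K$ can nevertheless be learned. For an integer $s$ and a noise level $\rho$,

$$\|Z\|_{\rm op}\le\rho\sqrt s,\qquad\text{and each vertex has } s\text{ latent points within distance }\rho. \tag{1}$$

Recovering the vertices under (1) is the *latent $k$-polytope problem*.

**Subset smoothing.** Averaging any $s$ rows reduces the noise to at most $\rho$. Hence the hull of all such averages is within Hausdorff distance $2\rho$ of $K$. This hull may have exponentially many vertices, but a linear function can be maximized over it by sorting. Existing algorithms use it in this way, as an approximate optimization oracle for $K$.

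**Robustness.** Bhattacharyya and Kannan (2020) treat vertices that are robustly linearly independent. Their noise condition loses a factor $k^9$, and their error bound loses a factor $k^4$. Bakshi et al. (2021) obtain guarantees of this type in input-sparsity time, and Bhattacharyya, Kannan and Kumar (2021) study how to find $k$.

The closest work is Bhattacharyya, Kannan and Kumar (2024). They allow any polytope in which each vertex is at distance at least $\delta\Delta$ from the hull of the others. Their algorithm projects the data to $k$ dimensions and makes $k^{\mathrm{poly}(1/\delta)}$ random oracle queries, which is polynomial for constant $\delta$. Random directions separate with a margin that shrinks roughly like $1/\sqrt k$, so the noise must shrink accordingly.

Two questions are left open. Are the losses in $k$ and the exponential dependence on $1/\delta$ necessary for latent polytopes? Can adaptive queries avoid them in the oracle model? We answer both in the negative.

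**Algorithms.** Our method has two stages. The first fits the data by points that are themselves close to a hull of the data. This two-sided requirement is that of archetypal analysis (Cutler and Breiman, 1994). As in Javadi and Montanari (2020) and Behdin and Mazumder (2024), we analyze it by exhibiting a feasible solution and bounding two one-sided hull distances. We use $m$ archetypes rather than $k$, so the program is convex. It is close in form to a program of Steinhardt, Charikar and Valiant (2018) for robust mean estimation.

The second stage extracts $k$ vertices from the $m$ fitted points. It modifies the "robust loner" test of Arora et al. (2012), replacing metric balls by neighborhoods built from the regions of Macbeath (1952).

**Our Contributions.**

- With no separation assumption, one convex program returns $m$ points whose hull is within $3\rho$ of $K$ (Theorem 1).
- With separation $\gamma\ge800\rho$, we recover $k$ and all vertices in polynomial time (Theorem 2). The threshold and the errors are optimal up to absolute constants (Theorem 3).
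- The second stage applies to any point set whose hull is close to $K$, in any norm (Theorem 4). For near-separable nonnegative matrix factorization (NMF), it improves the noise tolerance of Arora et al. (2012) from order $\gamma^2$ to order $\gamma$ (Corollary 1).
- Learning a $\delta$-separated polytope in the unit ball from an oracle with error $\nu$ takes $\exp(\Theta((\ln k+d\nu^2)/\delta^2))$ adaptive queries, in the parameter range of Theorem 5.

**Notation.** The rows of $X,P,Y$ are $x_j,p_j,y_j$, and $\mathrm{Conv}(Y)$ is the convex hull of the rows of $Y$. The norm $\|\cdot\|$ is Euclidean unless stated otherwise, and $\|\cdot\|_{\rm op}$ is the spectral norm. We write $\mathrm{dist}(x,S)$ for the distance from a point to a set, $d_H$ for the Hausdorff distance, and $[m]=\{1,\dots,m\}$. Sums of sets are Minkowski sums. All proofs are in the appendix.

## 2 Problem Formulation

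For $1\le s\le m$, let

$$\Lambda_s=\Big\{\lambda\in\mathbb R^m:\ 0\le\lambda_j\le 1/s,\ \textstyle\sum_j\lambda_j=1\Big\}.$$

The set $\{\lambda^\top X:\lambda\in\Lambda_s\}$ is the hull of the averages of $s$ rows. We look for a matrix $Y$ that is close to $X$ in spectral norm and whose rows are individually close to this set:

$$\min_{Y,W}\ \Phi(Y,W):=\max\Big\{\frac{\|X-Y\|_{\rm op}}{\sqrt s},\ \frac12\max_{j\in[m]}\|y_j-(WX)_j\|\Big\}\quad\text{s.t. every row of }W\text{ lies in }\Lambda_s. \tag{2}$$

Here $Y\in\mathbb R^{m\times d}$ and $W\in\mathbb R^{m\times m}$. Problem (2) is convex, and its only parameter is $s$.

**Remark 1.** Inputs are rational. Every program in Sections 2–4 minimizes a maximum of norms of affine functions over a polytope; in (2), the first term confines $Y$ to a box. The ellipsoid method returns a feasible point within an additive $\xi$ of the optimum, in time polynomial in the input size and $\log(1/\xi)$ (Grötschel et al., 1988). Our proofs allow for this error.

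### 2.1 Model setup

Let $K=\mathrm{Conv}(h_1,\dots,h_k)$ have $k\ge2$ vertices and diameter $\Delta$. We observe $X=P+Z$ and assume that, for some $\rho>0$:

- **(A1)** every row of $P$ lies in $K$;
- **(A2)** $\|Z\|_{\rm op}\le\rho\sqrt s$;
- **(A3)** for each $\ell\in[k]$ there is $\lambda^\ell\in\Lambda_s$ with $\|h_\ell-(\lambda^\ell)^\top P\|\le\rho$.

**Remark 2.** Condition (1) implies (A3), by taking uniform weights on the $s$ nearby points. Earlier papers write $\sigma=\|Z\|_{\rm op}/\sqrt m$ and $s=wm$, so that $\rho$ is $\sigma/\sqrt w$ up to a constant. The noise may be adversarial, and $k$ may exceed $d$.

### 2.2 Hull recovery and vertex recovery

**Definition 1.** The polytope $K$, or its vertex set, is *$\gamma$-separated* if $\mathrm{dist}(h_\ell,\mathrm{Conv}(h_i:i\ne\ell))\ge\gamma$ for every $\ell$. A list of points has *hull error* $r$ if its hull is within Hausdorff distance $r$ of $K$. It has *vertex error* $r$ if it consists of exactly $k$ points, which can be ordered as $\hat h_1,\dots,\hat h_k$ with $\|\hat h_\ell-h_\ell\|\le r$ for all $\ell$.

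#### 2.2.1 Illustrative Examples

The first example shows that low-rank projection does not denoise individual rows.

**Example 1.** Let $K=\mathrm{Conv}(e_1,\dots,e_k)\subset\mathbb R^k$, which is $1$-separated, and place $s=2k$ latent points at each vertex. Perturb only the copies of $e_1$, by the $2k$ vectors $\pm\rho\sqrt k\,e_i$. Then $\|Z\|_{\rm op}=\rho\sqrt s$, and projecting to rank $k$ changes nothing. For $\rho=1/800$ and large $k$, every observed copy of $e_1$ is many diameters away from $K$.

The second example shows that a list with small hull error need not contain a point near each vertex.

**Example 2.** Let $K=\mathrm{Conv}(e_1,\dots,e_q,a)\subset\mathbb R^{q+1}$, where $q\ge2$, $\gamma\le1/2$ and $a=\gamma e_0+q^{-1}\sum_{j\ge1}e_j$. This polytope is $\gamma$-separated. Consider the points $e_j$ and $(1-\eta)a+\eta e_j$ for $j\in[q]$. Their hull error is at most $\eta\gamma$, yet all of them are at distance at least $\eta/2$ from $a$. For $\eta=1/200$ and small $\gamma$, this distance is far larger than the separation.

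#### 2.2.2 Theoretical Results

Despite Example 1, problem (2) recovers the hull with no loss in $k$ or $d$.

**Theorem 1 (Hull recovery).** *Under (A1)–(A3), the optimal value of (2) is at most $\rho$. Any feasible $(Y,W)$ with $\Phi(Y,W)=t$ satisfies*

$$d_H(\mathrm{Conv}(Y),K)\le\rho+t+\max\{\rho,t\}.$$

*In particular, an optimal solution has hull error $3\rho$.*

Theorem 1 replaces exponentially many subset averages by $m$ explicit points. It does not say that $y_j$ is close to $p_j$. To obtain the vertices, it suffices to shorten the list to $k$ points while preserving its hull.

**Proposition 1.** *If $K$ is $\gamma$-separated and a list of exactly $k$ points has hull error $\varepsilon\in(0,\gamma/4)$, then the list has vertex error $3\varepsilon\Delta/\gamma$.*

## 3 Latent Polytopes with Separated Vertices

Our main result is the following.

**Theorem 2 (Vertex recovery).** *Suppose that (A1)–(A3) hold and that $K$ is $\gamma$-separated with $\gamma\ge800\rho$. Given $X$, $s$ and $\rho$, a deterministic polynomial-time algorithm returns exactly $k$ points with*

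1. *hull error $112\rho$, and*
2. *vertex error $112\rho\Delta/\gamma$.*

The algorithm is not given $k$, $\gamma$ or $\Delta$. The ratio $\Delta/\gamma$ may be arbitrarily large, and it enters neither the noise threshold nor the exponent of the running time. The next result shows that unlimited computation can improve only the constants.

**Theorem 3 (Optimality).** *Let $s\ge1$ and $0<\gamma\le1/2$.*

1. *If $0<\rho\le\gamma/2$, there is a data matrix that satisfies (A1)–(A3) for two $\gamma$-separated triangles of diameter $\Delta=2$. No list has hull error less than $\rho/3$ for both, and no list has vertex error less than $\rho\Delta/(4\gamma)$ for both.*
2. *If $\rho\ge\gamma$, there is a data matrix that satisfies (A1)–(A3) for two $\gamma$-separated polytopes with different numbers of vertices.*

**Comparison with earlier work.** For the regular simplex, the guarantees discussed in Section 1 tolerate $\rho/\Delta$ of order $k^{-9}$ and roughly $k^{-1/2}$, respectively. Theorem 2 tolerates an absolute constant. When the vertices are linearly dependent and $\gamma/\Delta$ is an inverse power of $k$, neither guarantee gives a polynomial-time algorithm at any noise level. Where they apply, however, the algorithms of Bhattacharyya and Kannan (2020) and Bakshi et al. (2021) are much faster than ours.

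**Remark 3.** One can supply $k$ in place of $\rho$. Suppose $\gamma\ge1600\rho$, and solve (2) to a precision $\xi\le\rho/2$. Run Algorithm 1 below with $\varepsilon=\xi,2\xi,4\xi,\dots$, up to the diameter of $\mathrm{Conv}(Y)$. Among the outputs with $k$ points, keep the one whose hull is nearest to $\mathrm{Conv}(Y)$. By Theorem 4, the run with $\varepsilon\in[4\rho,8\rho)$ achieves distance at most $216\rho$. The selected list therefore has hull error $220\rho<\gamma/4$, and Proposition 1 applies.

**Example 3 (Mixed membership networks).** Let $m$ nodes have arbitrary probability vectors $\pi_j$ over $k$ communities, with at least $s$ pure nodes in each community. Join $i$ and $j$ independently with probability $b+(a-b)\langle\pi_i,\pi_j\rangle$, where $a>b$, and let $X$ be the adjacency matrix. The vertices are $h_\ell=(b+(a-b)\pi_{i\ell})_{i\in[m]}$. Testing against the indicator of $s$ pure nodes shows that they are $(a-b)\sqrt s$-separated.

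If $ma\ge\ln m$, then $\|Z\|_{\rm op}=O(\sqrt{ma})$ with probability at least $1-1/m$ (Lei and Rinaldo, 2015). So Theorem 2 applies once $(a-b)s$ exceeds a constant multiple of $\sqrt{ma}$. For $s$ of order $m/k$, this reads $m(a-b)^2\gtrsim k^2a$. When $a$ and $b$ are comparable, that is the order of the Kesten–Stigum threshold of the ordinary block model.

## 4 Algorithms

### 4.1 From an Approximate Hull to the Vertices

We are given $Y$ and $\varepsilon>0$ such that $C=\mathrm{Conv}(Y)$ satisfies $d_H(C,K)\le\varepsilon$. By Example 2, rows that belong to the same vertex can be far apart, so we do not group rows by distance. Instead, for $a\in(0,1)$ define

$$D_a(y\mid x)=\mathrm{dist}\big(y,\ ax+(1-a)C\big).$$

This quantity is small when $y$ is nearly a mixture that gives weight $a$ to $x$. It is convex in $x$. The set of $x\in C$ with $D_{1/2}(y\mid x)=0$ is the Macbeath region $C\cap(2y-C)$.

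**Algorithm 1.** Solve each program below to additive accuracy $\varepsilon$. "Value" means the objective at the feasible point returned.

1. For all $i,j\in[m]$, minimize $\max\{D_{1/2}(y_i\mid x),D_{1/2}(y_j\mid x)\}$ over $x\in C$. Join $i$ and $j$ if the value is at most $3\varepsilon$. Let $N(j)$ be the set of neighbors of $j$, which includes $j$.
2. For each $j$, minimize $\max_{i\in N(j)}D_{1/3}(y_i\mid x)$ over $x\in C$, and call the returned point $z_j$. Discard $j$ if the value exceeds $5\varepsilon$ or if $N(j)=[m]$.
3. For each remaining $j$, minimize the distance from $y_j$ to $\frac18\mathrm{Conv}(y_i:i\notin N(j))+\frac78C$. Discard $j$ if the value is at most $6\varepsilon$.
4. Choose one index $j$ from each connected component of the graph induced on the surviving indices, and output the points $z_j$.

Discarding an index does not change $C$ or any $N(j)$. Step 2 removes indices whose neighborhoods reach two different vertices. Step 3 removes indices that can be written with substantial weight outside their neighborhoods. We prove that the survivors form exactly $k$ disjoint cliques.

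**Theorem 4 (Vertex extraction).** *Measure all distances in an arbitrary norm. Let $K$ be $\gamma$-separated, and suppose $d_H(C,K)\le\varepsilon\le\gamma/200$. Then Algorithm 1 returns exactly $k$ points of $C$, whose hull $\hat K$ satisfies $d_H(\hat K,C)\le27\varepsilon$. These points have hull error $28\varepsilon$ and vertex error $28\varepsilon\Delta/\gamma$. For the $\ell_1$ and $\ell_2$ norms, the running time is polynomial.*

### 4.2 The separable case

In near-separable NMF the noise is bounded row by row, so the first stage is not needed.

**Corollary 1.** *Measure distances in the $\ell_1$ norm, and let $K$ be $\gamma$-separated. Suppose that every row of $Y$ is within $\varepsilon$ of $K$ and that every vertex is within $\varepsilon$ of some row. If $\varepsilon\le\gamma/200$, then Algorithm 1 finds $k$ points in $\mathrm{Conv}(Y)$ such that every row of $Y$ is within $27\varepsilon$ of their hull.*

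For rows of unit norm, Arora et al. (2012) require $\varepsilon=O(\gamma^2)$ and reconstruct the rows within $O(\varepsilon/\gamma)$. The guarantees of Gillis and Luce (2014) degrade with $k$ when near-duplicate rows are allowed.

## 5 Learning from an Optimization Oracle

A *$\nu$-oracle* for $K$ maps each unit vector $u$ to a point $y$ with

$$\mathrm{dist}(y,K)\le\nu\qquad\text{and}\qquad\langle u,y\rangle\ge\max_{x\in K}\langle u,x\rangle-\nu .$$

Up to normalization, this is the model of Bhattacharyya, Kannan and Kumar (2024). Consider the $\delta$-separated polytopes in the unit ball of $\mathbb R^d$ with between $2$ and $k$ vertices. Let $Q$ be the least number of queries with which a randomized adaptive algorithm achieves vertex error $\alpha$ with probability at least $2/3$, for every such polytope and every $\nu$-oracle.

**Theorem 5 (Query complexity).** *There are absolute constants $c_1,c_2>0$ with the following property. If $k^{-1/3}\le\delta\le1/24$, $d\ge\delta^{-2}\ln k$, $0\le\nu\le\delta/2000$ and $11\nu/\delta\le\alpha\le1/10$, then*

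$$c_1\,\frac{\ln k+d\nu^2}{\delta^2}\ \le\ \ln Q\ \le\ c_2\,\frac{\ln k+d\nu^2}{\delta^2}.$$

*The lower bound holds even if the algorithm is told the number of vertices.*

The upper bound combines the random probing argument of Bhattacharyya, Kannan and Kumar (2024) with Algorithm 1 and one further query per vertex. Their paper also shows that an oracle error of about $1/\sqrt d$ is a barrier.

Subset smoothing gives a $2\rho$-oracle. By Theorem 5, even an exact oracle requires $k^{\Omega(1/\delta^2)}$ queries. An oracle with error proportional to $\delta$ requires $e^{\Omega(d)}$ queries, which is exponential even when $d=k$. Thus Theorem 2 cannot be obtained by treating subset smoothing as a black box. Problem (2) avoids the barrier because it uses the spectral bound on all rows jointly.

## 6 Conclusion

We have shown that the latent $k$-polytope problem can be solved in polynomial time at the information-theoretic noise threshold and with the information-theoretic error, up to absolute constants. In the oracle model, by contrast, exponential dependence on $1/\delta^2$ and on $d\nu^2/\delta^2$ is unavoidable. We have not optimized our constants, and our algorithm relies on general convex programming. Whether the same guarantees are possible in nearly linear time remains open.

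# Proofs and Technical Details

## A Additional Notation

In Appendices A and B the norm is arbitrary, $K$ is $\gamma$-separated, and $C=\mathrm{Conv}(Y)$ satisfies $d_H(C,K)\le\varepsilon$ with $\varepsilon>0$.

Fix points $\bar h_\ell\in C$ with $\|\bar h_\ell-h_\ell\|\le\varepsilon$. For a probability vector $w$ on $[k]$, put $h(w)=\sum_\ell w_\ell h_\ell$ and $\bar h(w)=\sum_\ell w_\ell\bar h_\ell$. We say that $w$ *represents* $x$ if $\|x-h(w)\|\le\varepsilon$. In that case

$$\|x-\bar h(w)\|\le2\varepsilon. \tag{3}$$

Every $x\in C$ has a representing vector. We fix one and call it $w(x)$.

By separation, there is a linear functional $u_\ell$ of dual norm one with $u_\ell(h_\ell-h_i)\ge\gamma$ for all $i\ne\ell$. Define

$$G_\ell(x)=\varepsilon+u_\ell(h_\ell-x),\qquad T_\ell=\{j\in[m]:G_\ell(y_j)\le4\varepsilon\}.$$

The function $G_\ell$ is affine and $1$-Lipschitz. It satisfies $G_\ell(h_\ell)=\varepsilon$ and $G_\ell(\bar h_\ell)\le2\varepsilon$.

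## B Technical Lemmas

**Lemma 1.** *For $x\in C$ and $\ell\in[k]$,*

$$G_\ell(x)\ge\gamma\,(1-w_\ell(x))\ge0\qquad\text{and}\qquad\|x-h_\ell\|\le\varepsilon+\Delta\,G_\ell(x)/\gamma.$$

*Proof.* Let $w=w(x)$. Then

$$G_\ell(x)\ge G_\ell(h(w))-\varepsilon=\sum_iw_i\,u_\ell(h_\ell-h_i)\ge\gamma(1-w_\ell).$$

The second claim follows because $\|h(w)-h_\ell\|\le(1-w_\ell)\Delta$. ∎

**Lemma 2.** *Each $T_\ell$ is nonempty, and $\bar h_\ell\in\frac12\mathrm{Conv}(y_j:j\in T_\ell)+\frac12C$.*

*Proof.* Write $\bar h_\ell=\sum_j\lambda_jy_j$ as a convex combination. Then $\sum_j\lambda_jG_\ell(y_j)\le2\varepsilon$, and all terms are nonnegative. By Markov's inequality, the indices outside $T_\ell$ have total weight at most $1/2$. ∎

**Lemma 3.** *Let $x,y\in C$ and $a\in(0,1)$.*

1. *If $D_a(y\mid x)\le r$, then $G_\ell(x)\le(G_\ell(y)+r)/a$.*
2. *If $w_\ell(y)\ge a$, then $D_a(y\mid\bar h_\ell)\le2\varepsilon$.*

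*Proof.* For the first part, take $c\in C$ with $\|y-ax-(1-a)c\|\le r$. Then

$$G_\ell(y)+r\ge aG_\ell(x)+(1-a)G_\ell(c)\ge aG_\ell(x).$$

For the second part, $\bar h(w(y))$ lies in $a\bar h_\ell+(1-a)C$, and (3) applies. ∎

## C Proofs of Main Results

### C.1 Proof of Theorem 1

Every $\lambda\in\Lambda_s$ has $\|\lambda\|^2\le\max_j\lambda_j\le1/s$. Hence, for any matrix $E$ with $m$ rows,

$$\|\lambda^\top E\|\le\|E\|_{\rm op}/\sqrt s. \tag{4}$$

We first bound the optimal value. By (A1), each $p_j$ is a convex combination $\sum_\ell w_{j\ell}h_\ell$. Let row $j$ of $W$ be $\sum_\ell w_{j\ell}\lambda^\ell$, which lies in $\Lambda_s$. Then

$$\|p_j-(WX)_j\|\le\|p_j-(WP)_j\|+\|(WZ)_j\|\overset{(a)}{\le}\rho+\rho,$$

where (a) uses (A3) for the first term, and (4) with (A2) for the second. Together with (A2), this gives $\Phi(P,W)\le\rho$.

Now let $(Y,W)$ be any feasible pair with value $t$. Since $(WP)_j\in K$,

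$$\mathrm{dist}(y_j,K)\le\|y_j-(WX)_j\|+\|(WZ)_j\|\le2t+\rho .$$

Since $(\lambda^\ell)^\top Y\in\mathrm{Conv}(Y)$,

$$\mathrm{dist}(h_\ell,\mathrm{Conv}(Y))\le\|h_\ell-(\lambda^\ell)^\top P\|+\|(\lambda^\ell)^\top(P-Y)\|\overset{(b)}{\le}2\rho+t,$$

where (b) uses (A3), (4) and $\|P-Y\|_{\rm op}\le(\rho+t)\sqrt s$. Distance to a convex set is a convex function, so both bounds extend to the hulls. ∎

### C.2 Proof of Proposition 1

Let the list be the rows of $Y$. Since $G_\ell(\bar h_\ell)\le2\varepsilon$, some row has $G_\ell(y_j)\le2\varepsilon$. By Lemma 1, this row has $w_\ell(y_j)>1/2$ and

$$\|y_j-h_\ell\|\le\varepsilon+2\varepsilon\Delta/\gamma\le3\varepsilon\Delta/\gamma.$$

A probability vector has at most one entry above $1/2$, so different vertices receive different rows. There are $k$ rows, so the assignment is a bijection. ∎

### C.3 Proof of Theorem 4 and Corollary 1

Each returned value lies between the optimum and the optimum plus $\varepsilon$. By Lemma 3(2), Step 1 therefore has two properties.

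- **(E1)** If $w_\ell(y_i)\ge1/2$ and $w_\ell(y_j)\ge1/2$ for some $\ell$, then $i$ and $j$ are joined.
- **(E2)** If $i$ and $j$ are joined, there are $x,c,c'\in C$ with $\|y_j-\frac{x+c}2\|\le3\varepsilon$ and $\|y_i-\frac{x+c'}2\|\le3\varepsilon$.

By Lemma 1, every $j\in T_\ell$ has $w_\ell(y_j)\ge1-4/200$.

**Part 1: if the value for $j$ in Step 2 is at most $5\varepsilon$, then $N(j)$ meets at most one of $T_1,\dots,T_k$.** If $i\in N(j)\cap T_\ell$, then Lemma 3(1) gives

$$G_\ell(z_j)\le3(4\varepsilon+5\varepsilon)=27\varepsilon. \tag{5}$$

Thus $w_\ell(z_j)\ge1-27/200>1/2$, which can hold for only one $\ell$. Since $k\ge2$ and all $T_\ell$ are nonempty, we also have $N(j)\ne[m]$.

**Part 2: every $j\in T_\ell$ survives.** Let $i\in N(j)$, and take $x,c,c'$ from (E2). Lemma 3(1) gives $G_\ell(x)\le2(4\varepsilon+3\varepsilon)=14\varepsilon$, so $w_\ell(x)\ge2/3$. By (3), $y_i$ is within $3\varepsilon+\varepsilon$ of

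$$\tfrac12\bar h(w(x))+\tfrac12c'\ \in\ \tfrac13\bar h_\ell+\tfrac23C .$$

Hence $D_{1/3}(y_i\mid\bar h_\ell)\le4\varepsilon$ for all $i\in N(j)$. The value in Step 2 is then at most $5\varepsilon$, and by Part 1 the index $j$ passes that step.

Next let $i\notin N(j)$. By (E1), $w_\ell(y_i)<1/2$, so $G_\ell(y_i)>\gamma/2$. Since $G_\ell\ge0$ on $C$, we have $G_\ell\ge\gamma/16$ on the set used in Step 3. The distance from $y_j$ to this set is at least $\gamma/16-4\varepsilon>6\varepsilon$. So $j$ passes Step 3.

**Part 3: every survivor $j$ has a label $\ell(j)\in[k]$ such that**

$$\|y_j-x\|\le3\varepsilon\ \text{ and }\ w\text{ represents }x\quad\Longrightarrow\quad w_{\ell(j)}>3/4. \tag{6}$$

Let $I=\{\ell:T_\ell\cap N(j)=\emptyset\}$, and take $x$ and $w$ as on the left of (6). By (3), $\|y_j-\bar h(w)\|\le5\varepsilon$. By Lemma 2, $\bar h(w)$ is a convex combination of rows that puts weight at least $\frac12\sum_{\ell\in I}w_\ell$ outside $N(j)$.

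If $\sum_{\ell\in I}w_\ell\ge1/4$, then $\bar h(w)$ belongs to the set used in Step 3. The value there is then at most $6\varepsilon$, contradicting the survival of $j$. Hence $\sum_{\ell\in I}w_\ell<1/4$. Taking $x=y_j$ shows that $I\ne[k]$. By Part 1, exactly one index lies outside $I$. We call it $\ell(j)$, and (6) follows.

**Part 4: two survivors are joined if and only if they have the same label.** By (6), $w_{\ell(j)}(y_j)>3/4$ for each survivor $j$. So equal labels imply an edge, by (E1).

Conversely, let survivors $i$ and $j$ be joined, and take $x,c,c'$ from (E2). The vector $\frac12(w(x)+w(c))$ represents $\frac12(x+c)$. By (6),

$$w_{\ell(j)}(x)+w_{\ell(j)}(c)>3/2,$$

so $w_{\ell(j)}(x)>1/2$. The same argument with $c'$ gives $w_{\ell(i)}(x)>1/2$. Hence $\ell(i)=\ell(j)$.

By Part 2, the members of $T_\ell$ survive, and their label is $\ell$. The survivors therefore form exactly $k$ components, one for each label.

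**Part 5: error bounds.** Let $j$ be the chosen survivor with label $\ell$, and put $\hat h_\ell=z_j$. By (E1), $T_\ell\subseteq N(j)$. So (5) holds, and Lemma 1 gives

$$\|\hat h_\ell-h_\ell\|\le\varepsilon+27\varepsilon\Delta/\gamma\le28\varepsilon\Delta/\gamma .$$

Let $f(x)=\mathrm{dist}(x,\hat K)$, which is convex and $1$-Lipschitz, and let $R=\max_Cf$. For $i\in T_\ell$, Step 2 gives $D_{1/3}(y_i\mid\hat h_\ell)\le5\varepsilon$, so $f(y_i)\le5\varepsilon+\frac23R$. For any $x\in C$,

$$f(x)\overset{(a)}{\le}2\varepsilon+\max_\ell f(\bar h_\ell)\overset{(b)}{\le}2\varepsilon+\tfrac12\big(5\varepsilon+\tfrac23R\big)+\tfrac12R=\tfrac92\varepsilon+\tfrac56R,$$

where (a) uses (3) and (b) uses Lemma 2. Maximizing over $x$ gives $R\le27\varepsilon$. Since $\hat K\subseteq C$, we obtain $d_H(\hat K,C)\le27\varepsilon$ and $d_H(\hat K,K)\le28\varepsilon$.

The algorithm solves $O(m^2)$ programs of the form described in Remark 1, with convex weights on the rows as variables. This proves Theorem 4. The hypotheses of Corollary 1 imply $d_H(\mathrm{Conv}(Y),K)\le\varepsilon$, so the corollary follows. ∎

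### C.4 Proof of Theorem 2

Solve (2) to additive accuracy $\rho/2$. By Theorem 1, the value is at most $3\rho/2$ and $d_H(\mathrm{Conv}(Y),K)\le4\rho$. Run Algorithm 1 with $\varepsilon=4\rho\le\gamma/200$, and apply Theorem 4. ∎

### C.5 Proof of Theorem 3

**Part 1.** Let $t=\rho/(2\gamma)\le1/4$, and let $K_\pm$ be the triangle with vertices $(-1,0)$, $(1,0)$ and $(\pm t,\gamma)$. Both triangles are $\gamma$-separated and have diameter $2$. Let $X$ consist of $s$ copies of each of

$$(-1,0),\qquad(1,0),\qquad(t,\gamma-\rho),\qquad(-t,\gamma-\rho).$$

The height of $K_+$ at abscissa $-t$ is $\gamma\frac{1-t}{1+t}\ge\gamma(1-2t)=\gamma-\rho$, so the last point lies in $K_+$. Obtain $P$ from $X$ by moving the copies of the third point to $(t,\gamma)$. Then $\|X-P\|_{\rm op}=\rho\sqrt s$, and (A1)–(A3) hold for $K_+$. By symmetry, they also hold for $K_-$.

The distance from $(t,\gamma)$ to the line through $(-t,\gamma)$ and $(1,0)$ is

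$$\frac{\rho}{\sqrt{(1+t)^2+\gamma^2}}\ge\frac{2\rho}3,$$

and $K_-$ lies on the other side of this line. So $d_H(K_+,K_-)\ge2\rho/3$. Moreover, $(t,\gamma)$ is at distance at least $2t=\rho\Delta/(2\gamma)$ from every vertex of $K_-$. The triangle inequality gives both claims.

**Part 2.** Let $X$ consist of $s$ copies of each of $(-1,0)$, $(1,0)$ and $(0,0)$. It satisfies (A1)–(A3) for the segment between the first two points, with $Z=0$. It also satisfies them for the triangle with third vertex $(0,\gamma)$, with $\|Z\|_{\rm op}=\gamma\sqrt s\le\rho\sqrt s$. ∎

### C.6 Proof of Theorem 5

**Upper bound.** Put $\varepsilon=\delta/200$, so that $\nu\le\varepsilon/10$. Query $N$ independent uniformly random directions. Let $y_j$ be the answers, and let $\bar y_j$ be their nearest points in $K$. We first show that $d_H(\mathrm{Conv}(Y),K)\le\varepsilon$ with probability at least $2/3$.

Fix a unit vector $v$, and let $a$ be a vertex maximizing $\langle v,\cdot\rangle$. Define

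$$K_v=\{x\in K:\langle v,a-x\rangle\ge\varepsilon/2\}.$$

Each vertex of $K_v$ is a vertex of $K$ or the point where an edge of $K$ crosses a fixed hyperplane. So $K_v$ has at most $k^2$ vertices. A query $u$ yields $\langle u,a-\bar y\rangle\le2\nu$. Hence $\bar y\notin K_v$ whenever $\langle u,a-z\rangle>2\nu$ for all vertices $z$ of $K_v$.

Write $u=g/\|g\|$, where $g=tv+g'$ is standard Gaussian and $g'\perp v$. Set

$$\tau=\sqrt{8\ln(4k^2)},\qquad t_0=4(\tau+4\nu\sqrt d)/\varepsilon .$$

Each $\langle g',a-z\rangle$ is centered Gaussian with variance at most $4$. By a union bound and Markov's inequality, with probability at least $1/2$ all of these are at least $-\tau$ and $\|g'\|\le2\sqrt d$. If in addition $t\ge t_0$, then

$$\langle g,a-z\rangle\ge t\varepsilon/2-\tau>t\varepsilon/5+4\nu\sqrt d\ge2\nu\|g\|.$$

Since $t$ is independent of $g'$ and $t_0\ge4$, each query gives $\bar y\notin K_v$ with probability at least $\frac12\Pr(t\ge t_0)\ge e^{-t_0^2}$.

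Take an $(\varepsilon/10)$-net $\mathcal N$ of the unit sphere of the linear span of $K$, with $|\mathcal N|\le(1+20/\varepsilon)^k$. Choose

$$N=\big\lceil e^{t_0^2}\ln\big(3(1+20/\varepsilon)^k\big)\big\rceil.$$

With probability at least $2/3$, every $v\in\mathcal N$ has some $\bar y_j\notin K_v$. Support functions of subsets of the unit ball are $1$-Lipschitz. So the support functions of $K$ and $\mathrm{Conv}(\bar y_1,\dots,\bar y_N)$ differ by at most $\varepsilon/2+2\varepsilon/10$ on that sphere. Therefore $d_H(\mathrm{Conv}(Y),K)\le0.7\varepsilon+\nu\le\varepsilon$.

On this event, Algorithm 1 returns one point $\hat h_\ell$ per vertex, by Theorem 4 with $\gamma=\delta=200\varepsilon$. We refine each point with one more query. By (5) and Lemma 1,

$$G_\ell(\hat h_\ell)\le27\varepsilon,\qquad G_\ell(\hat h_i)\ge\gamma\,w_i(\hat h_i)\ge173\varepsilon\quad(i\ne\ell).$$

So the output is $146\varepsilon$-separated. For each $\ell$ we can thus choose a unit vector $u$ with $\langle u,\hat h_\ell-\hat h_i\rangle\ge146\varepsilon$ for all $i\ne\ell$.

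Fix $i\ne\ell$. The vertex $h_i$ is within $28\varepsilon$ of a convex combination $\sum_r\mu_r\hat h_r$. Applying $G_i$ gives $173\varepsilon\mu_\ell\le29\varepsilon$, so $\mu_\ell\le1/5$. Consequently

$$\langle u,\hat h_\ell-h_i\rangle\ge\tfrac45\cdot146\varepsilon-28\varepsilon\ge88\varepsilon .$$

Since $\hat h_\ell$ is within $\varepsilon$ of $K$, some vertex $h$ has $\langle u,\hat h_\ell-h\rangle\le\varepsilon$. This vertex must be $h_\ell$. Thus $\langle u,h_\ell-h_i\rangle\ge87\varepsilon\ge0.4\delta$ for all $i\neq\ell$.

Now query $u$. The answer is within $\nu$ of a point $h(w)\in K$ with $0.4\delta(1-w_\ell)\le2\nu$. As $\Delta\le2$, the answer is within $\nu+10\nu/\delta\le\alpha$ of $h_\ell$. We have used at most $N+k$ queries, and

$$\ln(N+k)=O(t_0^2)=O\big((\ln k+d\nu^2)/\delta^2\big).$$

**Lower bound.** We give a reduction and apply it twice. Let $V$ be a finite set of unit vectors in $\mathbb R^{d-1}$ with $2|V|+1\le k$. Let $a\notin V$ be a random vector such that $\|a\|\le1/2$ and $V\cup\{a\}$ is always $3\delta$-separated. Put

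$$\beta=\sup_{\|u\|\le1}\ \Pr\Big(\langle u,a\rangle>\max_{v\in V}\langle u,v\rangle+2\nu\Big).$$

We claim that $Q\beta\ge1/6$. For an independent uniform sign $\sigma$, define

$$K_{\sigma,a}=\tfrac12\,\mathrm{Conv}\big((V\times\{-1,1\})\cup\{(a,\sigma)\}\big).$$

Suppose the unit vector $u$ separates $v$ from the rest of $V\cup\{a\}$ with margin $3\delta$. Then $(u,\pm1)/\sqrt2$ separates $\frac12(v,\pm1)$ from the other listed points with margin at least $3\delta/(2\sqrt2)\ge\delta$. So $K_{\sigma,a}$ is $\delta$-separated, lies in the unit ball, and has exactly $2|V|+1$ vertices.

For each query $(u,u_0)$, fix a *default answer* that maximizes it over $\frac12(V\times\{-1,1\})$. This answer is valid for $K_{\sigma,a}$ unless $\langle u,a\rangle>\max_{v\in V}\langle u,v\rangle+2\nu$. Let the oracle give the default answer whenever it is valid, and $\frac12(a,\sigma)$ otherwise.

The run of an algorithm on default answers is independent of $(\sigma,a)$. The true run differs from it with probability at most $Q\beta$. For any $a,a'$, the vertex $\frac12(a,1)$ is at distance at least $1/4>2\alpha$ from every vertex of $K_{-1,a'}$. So a fixed output can be correct for only one value of $\sigma$. The success probability is therefore at most $1/2+Q\beta$, which proves the claim.

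Both applications use the standard bound $\mathbb E\,e^{\langle u,\theta\rangle}\le e^{\|u\|^2/(2b)}$ for $\theta$ uniform on the unit sphere of $\mathbb R^b$.

*First application.* Let $q=\lfloor1/(9\delta^2)\rfloor\ge64$ and $b=\lfloor\frac13\log_5k\rfloor\ge1$. Then $qb\le d-1$. Let $V_0$ be a maximal set of unit vectors in $\mathbb R^b$ with pairwise distances at least $1/2$. It has at most $5^b$ elements, and distinct elements have inner product at most $7/8$. By maximality, every unit vector has inner product at least $7/8$ with some element.

Let $V$ be the union of copies of $V_0$ in $q$ orthogonal blocks. Then $2|V|+1\le2k/9+1\le k$. Set

$$a=\frac2q(\theta_1,\dots,\theta_q),$$

with independent uniform unit vectors $\theta_i\in\mathbb R^b$. We have $\|a\|=2/\sqrt q\le1/2$. The direction $a/\|a\|$ separates $a$ from $V$ with margin at least $1/\sqrt q\ge3\delta$. Each $v\in V$ is separated from the other points in direction $v$, with margin at least $1/8\ge3\delta$.

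If $u$ has blocks $u_1,\dots,u_q$, then $\max_{v\in V}\langle u,v\rangle\ge\frac78\max_i\|u_i\|$. Chernoff's bound gives

$$\beta\le\sup_u\Pr\Big(\sum_i\langle u_i,\theta_i\rangle>\tfrac{7q}{16}\max_i\|u_i\|\Big)\le e^{-49qb/512}.$$

*Second application.* Let $V=\{\pm e_1\}$ and $a=3\delta\theta$, where $\theta$ is a uniform unit vector in $\mathbb R^{d-1}$ orthogonal to $e_1$. The hypotheses of the reduction hold, and

$$\beta\le\sup_{\|u\|\le1}\Pr\Big(\langle u,\theta\rangle>\frac{2\nu}{3\delta}\Big)\le e^{-2(d-2)\nu^2/(9\delta^2)}.$$

Combining the two applications,

$$\ln(6Q)\ge\max\Big\{\frac{49qb}{512},\ \frac{2(d-2)\nu^2}{9\delta^2}\Big\}.$$

The first term exceeds $2\ln6$, so $\ln Q$ is at least half of this maximum. Since $q\ge1/(10\delta^2)$, $b\ge\frac16\log_5k$ and $d-2\ge d/2$, the lower bound follows. ∎

## References

S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization – provably. *STOC*, 2012.

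A. Bakshi, C. Bhattacharyya, R. Kannan, D. P. Woodruff and S. Zhou. Learning a latent simplex in input-sparsity time. *ICLR*, 2021.

K. Behdin and R. Mazumder. Sparse NMF with archetypal regularization: computational and robustness properties. *Journal of Machine Learning Research*, 25, 2024.

C. Bhattacharyya and R. Kannan. Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz}(\mathrm{data}))$ time via subset smoothing. *SODA*, 2020.

C. Bhattacharyya, R. Kannan and A. Kumar. Finding $k$ in latent $k$-polytope. *ICML*, 2021.

C. Bhattacharyya, R. Kannan and A. Kumar. Random separating hyperplane theorem and learning polytopes. *ICALP*, 2024. arXiv:2307.11371.

A. Cutler and L. Breiman. Archetypal analysis. *Technometrics*, 36, 1994.

N. Gillis and R. Luce. Robust near-separable nonnegative matrix factorization using linear optimization. *Journal of Machine Learning Research*, 15, 2014.

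M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

H. Javadi and A. Montanari. Nonnegative matrix factorization via archetypal analysis. *Journal of the American Statistical Association*, 115, 2020.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43, 2015.

A. M. Macbeath. A theorem on non-homogeneous lattices. *Annals of Mathematics*, 56, 1952.

J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
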